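# Optimal Trading with Fixed and Proportional Transaction Costs: The Small-Cost Limit and Non-Convex Buffer Regions

Claude

*Autonomous unpublished manuscript*

### Abstract

The infinite-horizon Merton problem is considered with constant relative risk aversion, a fixed cost $\epsilon^4$ and a proportional cost of order $\epsilon^3$. The frictionless position in every asset, including the bank account, is assumed nonzero. We prove the expansion of the value function derived formally by Altarovici, Reppen and Soner. We also show that, along subsequences, the exact optimal trades converge to those of their ergodic impulse control problem. With two or more risky assets, the no-trade region and the inner region of this limit problem are never both convex, whatever the parameters. The no-trade region is itself non-convex whenever the proportional cost is small relative to the fixed one, although it is an ellipsoid without proportional costs. For small $\epsilon$, both non-convexity statements hold in the original problem, at some wealth level in every interval of length $2\epsilon$ in a given compact range.

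## 1 Introduction

An investor who pays both a flat fee and a bid-ask spread is expected to use two nested regions around the Merton portfolio. She waits until her position leaves the outer region and then trades back to the inner one. For a one-dimensional Brownian motion with convex holding cost this is a theorem, and the regions are intervals [11, 12]. The portfolio problem was studied by Korn [16], by Øksendal and Sulem [17] and, with several assets, by Altarovici, Reppen and Soner [3].

In [3] the value function is expanded formally for small costs; see also [1]. The expansion leads to an ergodic impulse control problem, which is solved numerically. Two questions remain. Does the exact optimal strategy resemble the solution of this problem? And what shape do the two regions have? The computations in [3, Section 5.7] suggest that the no-trade region can be non-convex at all wealth levels. This is surprising at low wealth, where the fixed cost dominates and the limiting region is an ellipsoid [2, 6].

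Rigorous expansions are known for proportional costs [19, 20] and for fixed costs [2], where the mixed case is left open. Cai, Rosenbaum and Tankov [9] prove asymptotic lower bounds for tracking problems with general costs. These works concern the value, at order $\epsilon^2$, whereas the decision to trade is made at order $\epsilon^4$. For two stocks and purely proportional costs, Jeon, Kim and Oh [14] recently analysed the regularity of the trading boundaries. Their setting is concave, and a fixed cost destroys concavity.

### Main themes

The first theme is convergence at order $\epsilon^4$ (Theorem 2.3). We blow up the value function in both the portfolio and the wealth variables. The limit solves a degenerate equation with one extra variable, and a Liouville theorem removes that variable. Uniqueness of the corrector is not needed, and we do not prove it. Combining compactness with a Liouville theorem is in the spirit of Avellaneda and Lin [7], and we use the relaxed limits of Barles and Perthame [8].

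The second theme is geometry (Theorems 2.4 and 2.5). Along certain walls the set of traded assets changes, and the source term of the underlying obstacle problem can jump. A convex no-trade region cannot cross a wall with a jump, while a convex inner region always produces one. The first fact rests on the familiar $r^2\log r$ growth of Poisson potentials, as used for instance in [5]. The second uses the concavity and convex envelope methods of [4, 15].

We prove that the two regions are not both convex at any wealth level of the limit problem. For the no-trade region alone we prove non-convexity at all low wealth levels, and at other levels only under a nondegeneracy condition.

## 2 Model and main results

### 2.1 Market and preferences

We use the model of [3]. The bank account earns $r>0$. The $d$ stocks are geometric Brownian motions with drifts $\mu^i>r$ and invertible volatility matrix $\sigma$. A position consists of cash $x$ and stock holdings $y\in\mathbb R^d$, and its wealth is $z=x+y\cdot\mathbf 1$. Changing $y$ by $m$ costs $\lambda_f+\lambda_p\|m\|_1$, where
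$$\lambda_f=\epsilon^4,\qquad \lambda_p=\nu_p\epsilon^3,\qquad \nu_p>0 .$$
A position is solvent if $z-\lambda_p\|y\|_1\ge\lambda_f$ or if all holdings are nonnegative. The investor consumes from the bank account, stays solvent, and maximizes $\mathbb E\int_0^\infty e^{-\beta t}U(c_t)\,dt$. Here $U(c)=c^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, or $U=\log$ if $\gamma=1$.

The frictionless weights and consumption rate are
$$\pi=(\gamma\sigma\sigma^\top)^{-1}(\mu-r\mathbf 1),\qquad \kappa=\frac\beta\gamma+\Big(1-\frac1\gamma\Big)\Big(r+\frac\gamma2|\sigma^\top\pi|^2\Big).$$

**Assumption 2.1.** *We have $\kappa>0$, $\pi\cdot\mathbf 1\ne1$, and $\pi^i\neq0$ for all $i$.*

The frictionless value $v$ is then finite and $v'(z)=(\kappa z)^{-\gamma}$. We describe positions by $(z,\xi)$, where $y=\pi z+\epsilon\xi$.

### 2.2 The dynamic programming equation

Let $v^\epsilon$ be the upper semicontinuous envelope of the value function. The value is nondecreasing in each holding. Hence it has the same lower envelope as $v^\epsilon$ in the interior of the solvency region.

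Let $\mathbf Mv^\epsilon$ be the largest value of $v^\epsilon$ reachable by one trade, and define $\mathbf M_0v^\epsilon$ likewise with the fixed fee waived. Put
$$F[\varphi]=\beta\varphi-\tilde U(\varphi_x)-\mathscr L\varphi,$$
where $\tilde U$ is the convex dual of $U$ and $\mathscr L$ is the generator of $(x,y)$ without consumption or trading. We use [3, Theorem 2.3] in the following form. At interior points, $v^\epsilon\ge\mathbf Mv^\epsilon$, and for smooth $\varphi$:

- **(V1)** If $\varphi$ touches $(v^\epsilon)_*$ locally from below, then $F[\varphi]\ge0$.
- **(V2)** If $\varphi$ touches $v^\epsilon$ locally from above at a point where $v^\epsilon>\mathbf Mv^\epsilon$, then $F[\varphi]\le0$.

For (V2), extend $\varphi$ by $v^\epsilon$ outside a small ball, as [3, Definition 3.4] permits. The exact *no-trade region* and *inner region* at wealth $z$ are
$$N^\epsilon(z)=\{\xi: v^\epsilon>\mathbf Mv^\epsilon\},\qquad I^\epsilon(z)=\{\xi: v^\epsilon\ge\mathbf M_0v^\epsilon\}.$$

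### 2.3 The corrector equation

Given positive definite matrices $A,Q$ and numbers $K,\nu>0$, set
$$L=\tfrac12\mathrm{Tr}[A\nabla^2],\qquad f(\xi)=\tfrac12\xi^\top Q\xi,\qquad c(m)=\nu\|m\|_1,$$
$$\mathbf Tw(\xi)=\inf_\eta\{w(\eta)+c(\xi-\eta)\}.$$

**Definition 2.2.** *A continuous function $w$ is a corrector with constant $a$ if $w\le K+\mathbf Tw$ and $Lw\ge a-f$ on $\mathbb R^d$, with $Lw=a-f$ on $N:=\{w<K+\mathbf Tw\}$.*

The differential inequality may be read in the viscosity or the distributional sense, which are equivalent [13]. We write $g=\mathbf Tw$, so that $g\le w\le g+K$. The no-trade region is $N$ and the inner region is $I:=\{w=g\}$. A minimizer $\eta$ in the definition of $g(\xi)$ is a *target* of $\xi$.

The corrector equation *at wealth $z$* is [3, (5.7)–(5.8)]. Its data are
$$A=\alpha\alpha^\top,\quad \alpha=z(\mathrm{Id}-\pi\mathbf 1^\top)\,\mathrm{diag}[\pi]\,\sigma,\quad Q=-v''(z)\sigma\sigma^\top,\quad K=v'(z),\quad \nu=v'(z)\nu_p .$$
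The matrix $\alpha$ is invertible by Assumption 2.1. The constant is unique by Lemma 3.1 and is denoted by $a(z)$. Dividing $w$ by $v'(z)$ and $\xi$ by $z^{3/4}$ makes $A,Q,K$ independent of $z$ and turns $\nu$ into $\nu_pz^{3/4}$. Thus low wealth corresponds to small $\nu$.

### 2.4 Main results

**Theorem 2.3.** *Let $d\ge1$ and let Assumption 2.1 hold.*

*(i) Let $Z$ be the optimal frictionless wealth started at $z$. Locally uniformly in $(z,\xi)$,*
$$v^\epsilon(z,\xi)=v(z)-\epsilon^2\,\mathbb E\int_0^\infty e^{-\beta t}a(Z_t)\,dt+o(\epsilon^2).$$

*(ii) Let $\epsilon\to0$ along a sequence and let $z_\epsilon\to z>0$. There are a subsequence and a corrector $w$ at wealth $z$ such that, locally uniformly in $\xi$,*
$$\frac{v^\epsilon(z_\epsilon,0)-v^\epsilon(z_\epsilon,\xi)}{\epsilon^4}\to w(\xi),\qquad \frac{(v^\epsilon-\mathbf Mv^\epsilon)(z_\epsilon,\xi)}{\epsilon^4}\to K+g(\xi)-w(\xi).$$
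*If $\xi_\epsilon\notin N^\epsilon(z_\epsilon)$ and $\xi_\epsilon\to\xi$, then $\xi\notin N$. The optimal post-trade positions are then bounded and accumulate only at targets of $\xi$.*

When an investor sells every stock, her target minimizes $w(\xi)-\nu\mathbf 1\cdot\xi$. We say that $w$ has a *nondegenerate vertex* if, for some $p\in\{-\nu,\nu\}^d$, the function $w(\xi)-p\cdot\xi$ has a unique minimizer and $\nabla^2w$ is nonsingular there.

**Theorem 2.4.** *Let $d\ge2$. Let $w$ be any corrector, for any positive definite $A,Q$ and any $K,\nu>0$.*

*(i) The regions $N$ and $I$ are not both convex.*

*(ii) If $w$ has a nondegenerate vertex, then $N$ is not convex. There is $\nu_0(A,Q,K)>0$ such that this is the case whenever $\nu\le\nu_0$.*

**Theorem 2.5.** *Let $d\ge2$, let Assumption 2.1 hold, and let $J\subset(0,\infty)$ be a compact interval. For each sufficiently large $R$, the following hold for all small $\epsilon$.*

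*(i) Every interval of length $2\epsilon$ in $J$ contains a level $z$ at which $N^\epsilon(z)\cap B_R$ and $I^\epsilon(z)\cap B_R$ are not both convex.*

*(ii) There is $\nu_0>0$, depending only on the market and on $\gamma$, with the following property. If $\nu_pz^{3/4}\le\nu_0$ on $J$, then $z$ can be chosen so that $N^\epsilon(z)\cap B_R$ is not convex.*

The restriction to $B_R$ locates the failure of convexity within $O(\epsilon)$ of the Merton portfolio.

## 3 Estimates for correctors

**Lemma 3.1.** *A corrector exists, and its constant $a\ge0$ is unique. The following hold with constants that are locally uniform in $(A,Q,K)$ and uniform for $\nu$ in bounded sets.*

*(i) We have $a\le C$, and $K+g-w\to0$ as $|\xi|\to\infty$. The set $I$ is contained in $B_C$. Every point has a target, and all targets lie in $I$.*

*(ii) For $|h|\le1/C$ we have $|w(\xi+h)-w(\xi)|\le C(1+|\xi|)|h|$.*

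*(iii) If $Lw=a-f$ in $B_\rho(\xi)$, then $|\xi|\le C(\rho)$.*

In particular $w-c$ is bounded, and $N$ contains the $1/C$-neighbourhood of $I$. Also, $w$ is real analytic wherever $Lw=a-f$.

*Proof.* We allow a discount rate $\delta\in[0,1]$, replacing $a-f$ by $a+\delta w-f$. Normalize $w(0)=0$, so that $|w|\le K+c$. Testing against a bump function gives $a\le C$.

*Step 1.* Fix $\Lambda>0$. If $\xi\in N$ is large, then $w+\Lambda|\cdot-\xi|^2$ is $L$-superharmonic in $N\cap B_1(\xi)$. So some boundary point $\xi'$ of this set satisfies
$$w(\xi)\ge w(\xi')+\Lambda|\xi'-\xi|^2\ge g(\xi)+(w-g)(\xi')+\Lambda|\xi'-\xi|^2-c(\xi'-\xi).$$
Either $(w-g)(\xi')=K$ or $|\xi'-\xi|=1$. Hence $(w-g)(\xi)\ge K-C/\Lambda$ when $\Lambda$ is large. If $\eta$ is $\iota$-optimal in the definition of $g(\xi)$, then $(w-g)(\eta)\le\iota$. This proves (i). The same argument on $B_\rho(\xi)$ gives (iii).

*Step 2.* For every constant $\Lambda$ there is a bounded smooth $\psi$ with
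$$L\psi\ge\Lambda+|\xi|-f. \tag{3.1}$$
Indeed, let $\chi\in C_c^\infty$ equal $|\xi|^2$ on $B_1$. Take $\psi=\Lambda'\rho^2\chi(\xi/\rho)$, with first $\Lambda'$ and then $\rho$ large.

Choose $\Lambda\ge a+1$, and subtract a constant so that $\psi\le\min g\le0$. For $t=C|h|<1$, the function $\Theta=(1-t)w(\cdot+h)+t\psi-w$ tends to $-\infty$ and satisfies $L\Theta>\delta\Theta$ in $N$. A positive maximum must therefore lie outside $N$, where $\Theta\le c(h)$. This gives (ii).

*Step 3.* The value function $w_\delta$ of the discounted impulse control problem is a continuous viscosity solution of its quasi-variational inequality [18, Chapter 9]. Apply the estimates to $w_\delta-w_\delta(0)$, with $a=\delta w_\delta(0)\ge0$, and let $\delta\to0$. This produces a corrector.

Let $w,w'$ be correctors with constants $a,a'$, and let $0<\theta<1$. The function $\theta w'-w$ attains its maximum. This cannot happen outside $N$, since passing to a target would increase it. Hence $\theta(a'-f)\le a-f$ at the maximum, and so $\theta a'\le a$. Let $\theta\to1$ and exchange the roles of $w$ and $w'$. □

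## 4 Proof of Theorem 2.3

Set $u^\epsilon=(v(z)-v^\epsilon)/\epsilon^2$ and
$$\mathcal A\phi=\beta\phi-\big(r+\pi\cdot(\mu-r\mathbf 1)-\kappa\big)z\phi'-\tfrac12|s|^2\phi'',\qquad s=z\sigma^\top\pi\ne0 .$$
The frictionless equation gives $F[v]=\epsilon^2f(\xi)$. Therefore, for smooth $\psi(x,y)$ with $\epsilon^2\psi_x$ small,
$$\epsilon^{-2}F[v-\epsilon^2\psi]=f(\xi)-\beta\psi+\mathscr L\psi-\kappa z\psi_x+O(\epsilon^2\psi_x^2). \tag{4.1}$$

### 4.1 A first estimate

**Lemma 4.1.** *We have $v^\epsilon\le v(z-\lambda_p\|y\|_1)$. There is a constant $C$ such that, on any compact set of $(z,\xi)$ and for small $\epsilon$,*
$$0\le u^\epsilon\le C(z^{1-\gamma}+z^{-\gamma}).$$

*Proof.* Value each stock at a constant multiple in $[1-\lambda_p,1+\lambda_p]$ of its price. The resulting wealth is nonnegative, and it evolves as a frictionless wealth reduced at each trade. This gives the first bound.

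For the second, let $\Delta=\epsilon^2$ and set aside the cash reserve $3\lambda_f/(1-e^{-r\Delta})=O(\epsilon^2)$. It pays for two fixed fees per period of length $\Delta$ forever, and never falls below $\lambda_f$. At time $j\Delta$, rebalance the remaining wealth to the weights $\pi$ and call the result $Z_j$. Consume at rate $\kappa Z_j$ during the period. If some price moves by a small fixed fraction, close all stock positions until the next date.

This strategy is admissible. The ratios $\Gamma_j=Z_{j+1}/Z_j$ are independent, identically distributed and lie in $[1/2,2]$. Early liquidation has probability $O(\Delta^2)$. The expected relative proportional cost per period is $O(\lambda_p\sqrt\Delta)=O(\Delta^2)$. Taylor's formula thus gives
$$e^{-\beta\Delta}\,\mathbb E\,\Gamma_j^{1-\gamma}=1-\kappa\Delta+O(\Delta^2).$$
For $\gamma=1$ it gives $\mathbb E\log\Gamma_j=(r+\frac12|\sigma^\top\pi|^2-\beta)\Delta+O(\Delta^2)$. Summing over periods, the expected utility is $v(Z_0)+O(\epsilon^2Z_0^{1-\gamma})$. Finally, $Z_0=z-O(\epsilon^2)$. □

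### 4.2 Regularity in the wealth variable

We use the following elementary fact.

**(B)** Let $u$ be bounded and lower semicontinuous on an interval. Suppose that $\phi''\le C(1+|\phi'|)$ at each interior local minimum of $u-\phi$. Then $u$ is locally Lipschitz and semiconcave, with constants depending only on $C$, $\sup|u|$ and the intervals. It suffices to test with $\phi$ in a bounded subset of $C^2$.

To see this, compare $u$ on each side of a point $z_1$ with $u(z_1)-\Lambda(1-e^{-\Lambda'|z-z_1|})$, taking first $\Lambda'$ and then $\Lambda$ large. This gives the Lipschitz bound. Semiconcavity then follows by testing with parabolas of bounded slope.

**Lemma 4.2.** *Let $J\subset(0,\infty)$ be a compact interval. There are a constant $C$ and $C$-Lipschitz functions $\tilde u^\epsilon$ on $J$ with the following properties for small $\epsilon$.*

*(i) For each $z_0\in J$ there is an affine function $l$, with coefficients bounded by $C$, such that*
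$$|\tilde u^\epsilon(z)-l(z)|\le C\big((z-z_0)^2+\epsilon^2\big).$$

*(ii) Fix $R>0$ and $\theta\in[0,1)$. For $|\xi|\le R$ and $\epsilon$ small depending on $R$ and $\theta$,*
$$\theta c(\xi)-C\le\epsilon^{-2}\big(u^\epsilon(z,\xi)-\tilde u^\epsilon(z)\big)\le c(\xi)+C .$$

*(iii) Suppose a trade $\epsilon m$ from $(z,\xi)$, with $|\xi|\le R$, lowers $v^\epsilon$ by at most $R\epsilon^4$. Then $|m|\le C(R)$, whether or not the fixed fee is charged.*

*Proof.* We work on slightly larger intervals where needed.

*Step 1.* For $\theta\in(-1,1]$, define a function $t$ of the position by
$$t=z+\theta\lambda_p\sum_i\sqrt{\epsilon^2+(y^i-\pi^it)^2}.$$
The right side is a contraction in $t$. The function $t$ is smooth, with $\nabla t=\nabla z+O(\epsilon^3)$ and $\nabla^2t=O(\epsilon^2)$. It increases with cash, and every trade strictly decreases it.

Let $V_\theta(t)$ be the maximum of $v^\epsilon$ on the level set of $t$, and put $u_\theta=(v-V_\theta)/\epsilon^2$. The function $V_\theta$ is nondecreasing. By Lemma 4.1, the maximum is attained in the interior of the solvency region, $V_\theta$ is upper semicontinuous, and $|u_\theta|\le C$. Here and below, only the smallness of $\epsilon$ depends on $\theta$.

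Suppose $\phi$ touches $u_\theta$ locally from below, and let $\varphi=v-\epsilon^2\phi$. Then $\varphi(t)$ touches $v^\epsilon$ from above at a maximizer. Since $\varphi$ is strictly increasing and $V_\theta$ is nondecreasing, we have $v^\epsilon>\mathbf Mv^\epsilon$ there. So $F[\varphi\circ t]\le0$ by (V2).

Evaluating $F$ as if $t$ were the wealth causes an error $O(\epsilon^2(1+|y|^2))$. We then apply (4.1), and absorb the terms $o(1)|\xi|^2$ into $f$. At the maximizer this gives
$$C^{-1}|\xi|^2+\phi''\le C(1+|\phi'|). \tag{4.2}$$
By (B), $u_\theta$ is Lipschitz and semiconcave. In particular $V_\theta'=v'+O(\epsilon^2)$.

*Step 2.* Let $|\xi|\le R$. From $(z,\xi)$, one trade reaches the maximizer for $V_1\big(z-\epsilon^4(2+\nu_p\|\xi\|_1)\big)$ with cash to spare. Also $v^\epsilon\le V_\theta(t)$. Therefore
$$u_\theta(z)-\epsilon^2\big(C+\theta c(\xi)\big)\le u^\epsilon(z,\xi)\le u_1(z)+\epsilon^2\big(C+c(\xi)\big). \tag{4.3}$$
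Define
$$\tilde u^\epsilon(z)=\max_{|\xi|\le R_1}\{(u^\epsilon)^*(z,\xi)-\epsilon^2|\xi|^2\}.$$
By (4.3) with $\theta=1$, we can fix $R_1$ so that the maximum is attained in $|\xi|<R_1$. Moreover $|\tilde u^\epsilon-u_1|\le C\epsilon^2$.

If $\phi$ touches $\tilde u^\epsilon$ from above, then (V1) and (4.1), with $\psi=\phi(z)+\epsilon^2|\xi|^2$, give $\phi''\ge-C(1+|\phi'|)$. So $\tilde u^\epsilon$ is Lipschitz and semiconvex.

At $z_0$, take a supporting parabola below $\tilde u^\epsilon$ and one above $u_1$. Comparing them at $z_0\pm\epsilon$ shows that their slopes differ by $O(\epsilon)$. This proves (i).

*Step 3.* Fix $z_0$ and maximize $\tilde u^\epsilon-u_\theta-\Lambda(\cdot-z_0)^2$. For a large fixed $\Lambda$ the maximum is interior. There $u_\theta$ is touched from below by a parabola with bounded coefficients, so the corresponding maximizer has $|\xi|\le C$ by (4.2).

The lower bound in (4.3), with $\theta=1$, then gives $u_\theta\ge\tilde u^\epsilon-C\epsilon^2$ at that point. By maximality the same inequality holds at $z_0$. Using (4.3) with $-\theta$ in place of $\theta$ now proves (ii).

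It also follows that $v^\epsilon(z,\xi)\ge V_0(z)-C(R)\epsilon^4$ for $|\xi|\le R$. Since $V_0$ is nondecreasing and has slope at least $1/C$ near $J$, a trade as in (iii) costs at most $C(R)\epsilon^4$. This proves (iii). □

### 4.3 Blow-up limits

Let $z_\epsilon\to z$, and let $l_\epsilon$ be the affine function of Lemma 4.2 at $z_\epsilon$. Passing to a subsequence, we may assume $\mathcal Al_\epsilon(z_\epsilon)\to b$. Define
$$W^\epsilon(\zeta,\xi)=\epsilon^{-2}(u^\epsilon-l_\epsilon)(z_\epsilon+\epsilon\zeta,\xi).$$
These functions are lower semicontinuous and locally bounded.

A bounded trade $\epsilon m$ leads from $(\zeta,\xi)$ to $(\zeta',\xi')=(\zeta,\xi+m)+O(\epsilon^3)$. It changes $v^\epsilon$ by
$$\epsilon^4\big[W^\epsilon(\zeta,\xi)-W^\epsilon(\zeta',\xi')-K-c(m)+o(1)\big]. \tag{4.4}$$
For $\psi=l_\epsilon+\epsilon^2\chi(\zeta,\xi)$, the expression (4.1) converges locally uniformly to $f+\hat L\chi-b$. Here $\hat L$ is the generator of $(s\cdot B_t,\alpha B_t)$, and $B$ is a standard $d$-dimensional Brownian motion.

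We have $s^\top=k^\top\alpha$ with
$$k=\mathbf 1/(1-\pi\cdot\mathbf 1).$$
Thus $\hat L$ acts as $L$ on each *leaf* $\{\zeta-k\cdot\xi=\text{const}\}$. The leaves are the sets of constant cash balance.

Let $\mathbf T$ act in the variable $\xi$. A continuous function $W$ is a *solution with constant $b$* if $W\le K+\mathbf TW$ and $\hat LW\ge b-f$, with equality on the no-trade set $\{W<K+\mathbf TW\}$. By continuity these relations hold on every leaf. In particular, $W$ is smooth along leaves in its no-trade set.

**Lemma 4.3.** *A subsequence of $W^\epsilon$ converges locally uniformly to a solution $W$ with constant $b$, and*
$$|W(\zeta,\xi)-W(\zeta,0)-c(\xi)|\le C .$$

*Proof. Step 1.* Pass to a subsequence that $\Gamma$-converges to a function $\underline W$. Let $\overline W$ be the upper relaxed limit along it. By Lemma 4.2, both differ from $c(\xi)$ by at most $C(1+\zeta^2)$.

By (V1), $\hat L\overline W\ge b-f$. By (V2), (4.4) and Lemma 4.2(iii), $\hat L\underline W\le b-f$ in the viscosity sense at points where $\underline W<K+\mathbf T\underline W$.

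*Step 2.* We claim that
$$\overline W\le K+\mathbf T\underline W. \tag{4.5}$$
Fix $\zeta_0,\xi_0,\eta$ and $\iota>0$. Choose $(\zeta_\epsilon,\eta_\epsilon)\to(\zeta_0,\eta)$ along which $W^\epsilon\to\underline W(\zeta_0,\eta)$. Consider the positions from which one trade reaches $(\zeta_\epsilon,\eta_\epsilon)$ with spare cash $\epsilon^5$. They form a continuous graph over $\xi$, which converges locally uniformly to $\{\zeta=\zeta_0\}$.

Positions sufficiently near this graph can also reach that point with cash to spare. So on the part of the graph with $|\xi-\xi_0|\le\rho$, for small $\rho$ and $\epsilon$,
$$(W^\epsilon)^*\le S-\iota/2,\qquad S:=K+c(\xi_0-\eta)+\underline W(\zeta_0,\eta)+\iota .$$
The graph splits the cylinder $\{|\xi-\xi_0|\le\rho,\ |\zeta-\zeta_0|\le\rho\}$ into two parts. On these use the barriers
$$\Psi_\pm=S+\Lambda_1|\xi-\xi_0|^2-\Lambda_2(\zeta-\zeta_0)^2\pm\Lambda_3(\zeta-\zeta_0).$$
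Choose $\Lambda_1,\Lambda_2,\Lambda_3$ large, in this order. Then $\hat L\Psi_\pm<b-f$, because $s\ne0$. Also $\Psi_\pm\ge(W^\epsilon)^*$ on the boundary of the respective part for small $\epsilon$. By (V1) this inequality holds inside as well. Hence $\overline W(\zeta_0,\xi_0)\le S$, which proves (4.5).

*Step 3.* Use (3.1) to find $\Psi=\psi(\xi)-\Lambda\zeta^2$ such that
$$\hat L\Psi\ge b-f+1,\qquad \Psi\le\mathbf T\underline W,\qquad \Psi-\mathbf T\underline W\to-\infty\ \text{ at infinity}.$$
For $0<t<1$, (4.5) shows that $(1-t)\overline W+t\Psi-\underline W$ tends to $-\infty$. It also shows that $\underline W<K+\mathbf T\underline W$ at any positive maximum of this function.

Since $\mathbf T\underline W$ is lower semicontinuous, this strict inequality persists at the points produced by doubling the variables. The standard comparison argument [10, Section 3] then gives $t\le0$, a contradiction.

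Letting $t\to0$ yields $\overline W\le\underline W$, so the convergence is locally uniform. The last bound in the lemma follows from Lemma 4.2(ii) as $\theta\to1$. □

### 4.4 A Liouville theorem

**Lemma 4.4.** *Every limit in Lemma 4.3 has the form*
$$W(\zeta,\xi)=w(\xi)+\frac{b-a}{|s|^2}\,\zeta^2+p\zeta,$$
*where $p\in\mathbb R$ and $w$ is a corrector at wealth $z$.*

*Proof.* Subtract $(b-a)\zeta^2/|s|^2$ from $W$, so that its constant becomes $a$. Fix a corrector $w^\circ$ and regard it as a solution independent of $\zeta$.

*Step 1: boundedness.* Let $H_1,H_2$ be solutions with constant $a$, and let $0<\theta<1$. Suppose $\theta H_1-H_2-\phi(\zeta)$ has a maximum that is global in $\xi$ and local in $\zeta$. This point lies in the no-trade set of $H_2$, since otherwise an optimal trade for $H_2$ would increase the function. Applying $L$ along the leaf gives
$$(1-\theta)(f-a)\le\tfrac12|s|^2\phi''. \tag{4.6}$$
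Take $(H_1,H_2)$ equal to $(W,w^\circ)$ and to $(w^\circ,W)$, and let $\theta\to1$. We find that $\sup_\xi(W-w^\circ)$ is convex in $\zeta$ and that $\inf_\xi(W-w^\circ)$ is concave. Their difference is bounded by Lemma 4.3, so both are affine with the same slope. After subtracting a linear function of $\zeta$, we may assume that $W-w^\circ$ is bounded.

*Step 2: compactness.* By Lemma 4.3 and a diagonal argument, the set of all blow-up limits with $z_\epsilon\to z$ is compact under locally uniform convergence.

Each translate $W(\cdot+\zeta_0,\cdot)$ differs by a quadratic polynomial in $\zeta$ from such a limit, taken at the base points $z_\epsilon+\epsilon\zeta_0$. These polynomials have bounded coefficients, because $W-w^\circ$ is bounded. Hence the closure $\mathcal H$ of the set of translates is compact. Its elements are solutions. When taking limits below, we translate so that $\zeta=0$.

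*Step 3: a first maximization.* Suppose that $W$ depends on $\zeta$. For a small $\iota>0$,
$$S:=\sup\{H(\zeta+h,\xi)-H(\zeta,\xi)-\iota h^2 : H\in\mathcal H,\ \zeta,h\in\mathbb R,\ \xi\in\mathbb R^d\}>0 .$$
If the first term is multiplied by $\theta<1$, the supremum is attained, and (4.6) gives $f(\xi)\le a$ at the maximizer. Letting $\theta\to1$ shows that $S$ is attained, necessarily with $h\neq0$.

Fix this $h$, and let $\mathcal M$ be the closed set of maximizing triples $(H,\zeta,\xi)$. It has two invariance properties.

- (a) If $(\zeta,\xi)$ is a no-trade point of $H$, then $\mathcal M$ contains its connected component in the intersection of the leaf with the no-trade set. This is the strong maximum principle for $H(\cdot+h,\cdot)-H$.
- (b) If $(\zeta,\xi)$ is a trade point of $H$ with target $\eta$, then $(H,\zeta,\eta)\in\mathcal M$. The same trade is optimal for $H(\cdot+h,\cdot)$.

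*Step 4: a second maximization.* By (a) and (b), the proof of (4.6) applies to the maximum of $\theta w^\circ-H$ over $\mathcal M$. So $w^\circ-H$ attains its supremum over $\mathcal M$, on a set $\mathcal M'$.

This set again satisfies (a) and (b). In addition, $w^\circ-H$ is constant on the components in (a), and the trades in (b) are optimal for $w^\circ$. By Lemma 3.1(iii), no such component is a whole leaf. Therefore $\mathcal M'$ contains a trade point $(H,0,\xi)$.

Let $\eta$ be its target, choose $i$ with $\eta_i\ne\xi_i$, and put $\eta_t=\eta+te_i$. For small $t$, the point $(k_it,\eta_t)$ lies in the component of $(0,\eta)$. Hence $H(h+k_it,\eta_t)-w^\circ(\eta_t)$ equals a constant $S'$. Maximality of $h$ at that point gives
$$H(h,\eta_t)-\iota(h-k_it)^2\le H(h+k_it,\eta_t)-\iota h^2 .$$
Thus, with equality at $t=0$,
$$H(h,\eta_t)+c(\xi-\eta_t)\le S'+\big[w^\circ(\eta_t)+c(\xi-\eta_t)\big]-2\iota hk_it+\iota k_i^2t^2 .$$
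The left side and the bracket are both minimal at $t=0$, and the bracket is smooth there. This forces $hk_i=0$, a contradiction. So $W$ is independent of $\zeta$ and is a corrector. □

### 4.5 End of the proof

Part (ii) of Theorem 2.3 follows from Lemmas 4.3 and 4.4, together with (4.4) and Lemma 4.2(iii).

For (i), let $u$ be a locally uniform subsequential limit of $u^\epsilon(\cdot,0)$. By Lemma 4.2, $u$ is $C^{1,1}$, and $l_\epsilon$ converges to its tangent at $z$ whenever $z_\epsilon\to z$. Lemma 4.4 then shows that
$$\epsilon^{-2}\big[u^\epsilon(z+\epsilon,0)-2u^\epsilon(z,0)+u^\epsilon(z-\epsilon,0)\big]\to\frac{2(b(z)-a(z))}{|s|^2}$$
locally uniformly, with a continuous limit. The left side also converges to $u''$ in the sense of distributions. Hence $u\in C^2$ and $\mathcal Au=a$.

By Lemma 4.1, $0\le u\le C(z^{1-\gamma}+z^{-\gamma})$. Moreover,
$$e^{-\beta t}\,\mathbb E Z_t^{1-\gamma}=z^{1-\gamma}e^{-\kappa t},\qquad e^{-\beta t}\,\mathbb E Z_t^{-\gamma}=z^{-\gamma}e^{-rt}.$$
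Itô's formula therefore identifies $u$ with the expectation in (i). Lemma 4.2(ii) extends the convergence to bounded $\xi$. □

## 5 Non-convexity

In this section $d\ge2$, $w$ is a corrector, and subscripts on $w$ denote partial derivatives. To treat Theorems 2.4 and 2.5 together, we weaken the convexity hypotheses.

**Definition 5.1.** *A convex no-trade set is a bounded open convex set $D\supset I$ such that $Lw=a-f$ in $D$, and $w=g+K$ at all points outside $D$ that are near $\partial D$.*

Let $D\supset I$ be open and convex, contain the $1/C$-neighbourhood of $I$, and satisfy $Lw=a-f$. Each midpoint between a point of $D$ and a point of $I$ is the centre of a ball of radius $1/(2C)$ in $D$. So Lemma 3.1(iii) gives
$$D\subset B_{C'}. \tag{5.1}$$
In particular, if $N$ is convex, it is a convex no-trade set.

### 5.1 An obstruction at walls

Write $t_-=\max(-t,0)$.

**Lemma 5.2.** *Let $D$ be a convex no-trade set. There is no point $\xi^0\in\partial D$ with both of the following properties.*

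*(a) The function $g$ is $C^{1,1}$ near $\xi^0$. For a polynomial $q$ of degree at most two and a vector $n\ne0$,*
$$g(\xi^0+h)=q(h)+(n\cdot h)_-^2+o(|h|^2).$$

*(b) The tangent cone of $D$ at $\xi^0$ contains a $(d-2)$-dimensional linear subspace of $n^\perp$, and its interior meets $n^\perp$.*

*Proof.* After an affine change of variables, $\xi^0=0$, $L=\Delta$ and $n^\perp=\{h_2=0\}$. The tangent cone becomes
$$\Gamma=\{-\theta_-\le\arg(h_1+ih_2)\le\theta_+\},$$
where $\theta_\pm>0$ and the opening $\theta_++\theta_-$ is at most $180^\circ$.

Put $G=K+g-w\ge0$, and work near $0$. The distribution $\Delta G$ is bounded above, since $\Delta w\ge a-f$. It is bounded below in $D$, and $G$ vanishes outside $D$. The sub-mean-value inequality then bounds it below everywhere. Hence
$$\Delta G=(f-a+\Delta g)1_D .$$
Since $G(0)=0$, we also have $\int_{B_\rho}G\le C\rho^{d+2}$.

As $\rho\to0$, the bounded functions $(\Delta g)(\rho\,\cdot)$ converge weakly, by (a). Also $1_D(\rho\,\cdot)\to1_\Gamma$ in $L^1_{\rm loc}$. Thus $(\Delta G)(\rho\,\cdot)$ converges weakly to a function equal to $j_\pm$ on $\Gamma\cap\{\pm h_2>0\}$ and to zero elsewhere, with constants $j_+\ne j_-$.

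The function $\Phi(h)=(h_1+ih_2)^2|h|^{-d-2}$ is harmonic away from $0$ and homogeneous of degree $-d$. Let $\chi$ be a smooth, radially nonincreasing cutoff equal to $1$ near $0$. Set
$$X_\ell=\int\Delta G\;\Phi\;\big[\chi(2^\ell h)-\chi(2^{\ell+1}h)\big]\,dh .$$
By scaling, $X_\ell$ converges to a positive multiple of
$$j_+e^{i\theta_+}\sin\theta_++j_-e^{-i\theta_-}\sin\theta_- .$$
This number is nonzero. If the opening is less than $180^\circ$, the two exponentials are linearly independent over $\mathbb R$. If it equals $180^\circ$, the number is $(j_+-j_-)e^{i\theta_+}\sin\theta_+$.

On the other hand, the partial sums of the $X_\ell$ telescope. After two integrations by parts, only two annuli contribute. The contribution of the inner one, of radius $\rho$, is at most $C\rho^{-d-2}\int_{B_{C\rho}}G\le C$. So the partial sums are bounded, a contradiction. □

### 5.2 Nondegenerate vertices

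**Proposition 5.3.** *If $w$ has a nondegenerate vertex, there is no convex no-trade set.*

*Proof.* After reflecting coordinates, assume $p=\nu\mathbf 1$, and let $\eta\in I$ be the minimizer. Suppose $D$ is a convex no-trade set. Its section by $\{\xi_1=\eta_1\}$ is convex and contains $\eta$. Almost every boundary point of the section has a unique supporting hyperplane within $\{\xi_1=\eta_1\}$. Choose such a point $\xi^0$ with $\xi^0_j>\eta_j$ for $j\ge2$. Then (b) holds with $n$ parallel to $e_1$.

Since $c(m)\ge p\cdot m$, the only target of $\xi^0$ is $\eta$. Targets of nearby points are therefore near $\eta$ and involve no purchases.

Let $E(t)$ be the local minimum of $w-p\cdot\xi$ near $\eta$ on $\{\xi_1=t\}$. By nondegeneracy, $E$ is smooth, with $E'(\eta_1)=0<E''(\eta_1)$. Near $\xi^0$ we have
$$g(\xi)=p\cdot\xi+E(\min\{\xi_1,\eta_1\}).$$
This gives (a), contradicting Lemma 5.2. □

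**Lemma 5.4.** *Fix $A,Q,K$. For all small $\nu>0$, every corrector has a nondegenerate vertex.*

*Proof.* For $\nu=0$ there is an explicit solution [6], [2, Section 3.6]:
$$w^0(\xi)=K-K(1-\xi^\top P\xi)_+^2,\qquad a^0=2K\,\mathrm{Tr}[AP].$$
Here $P$ is the positive definite solution of $4K(\mathrm{Tr}[AP]P+2PAP)=Q$.

Normalize correctors by $\min w=0$ and let $\nu\to0$. By Lemma 3.1 they subconverge to a solution $\bar w$ of the equation with $\nu=0$, with some constant $\bar a$. It satisfies $\min\bar w=0$ and $\bar w\to K$ at infinity.

If $\bar a\le a^0$, the maximum principle on $\{\bar w<K\}$ gives $w^0\le\bar w$. The two functions touch at a minimizer of $\bar w$, which forces $\bar a=a^0$. If $\bar a\ge a^0$, the same argument with the roles exchanged gives $\bar w\le w^0$ and $\bar a=a^0$. Both arguments therefore apply, and $\bar w=w^0$.

Minimizers of $w-\nu\mathbf 1\cdot\xi$ exist and lie in $I\subset B_C$, so they converge to $0$. Near $0$, interior estimates give $w\to w^0$ in $C^2$. Since $\nabla^2w^0(0)$ is positive definite, the minimizer is eventually unique and nondegenerate. □

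This proves Theorem 2.4(ii).

### 5.3 The two regions cannot both be convex

Let $I_0\subset I$ be the set of $\eta$ for which there is $\theta<1$ with
$$w(\xi)\ge w(\eta)-\theta c(\xi-\eta)\quad\text{for all }\xi .$$
This set is open. Indeed, take $\theta'\in(\theta,1)$ and $\xi$ near $\eta$. The minimizers of $w+\theta'c(\xi-\cdot)$ are near $\eta$, where $\|\nabla w\|_\infty<\theta'\nu$, so they equal $\xi$.

For any $\xi$ and $\theta<1$, the minimizers of $w+\theta c(\xi-\cdot)$ belong to $I_0$. Letting $\theta\to1$ shows that every point has a target in $\overline{I_0}$.

The next proposition contains Theorem 2.4(i).

**Proposition 5.5.** *If $\operatorname{conv}I_0\subset I$, there is no convex no-trade set.*

*Proof.* Suppose $D$ is one. Let $Y\subset I$ be the closed convex hull of $I_0$, a compact convex set with nonempty interior. Normalize $w\ge0$.

*Step 1: $g$ is convex.* Let $\check w$ be the convex envelope of $w$. It differs from $c$ by a bounded amount, so its slopes lie in $[-\nu,\nu]^d$ and $\check w\le g$.

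For $\theta<1$, the function $\theta g-\check w$ has a maximum at some $\bar\xi$. There $\check w$ has a subgradient $p$ with $\|p\|_\infty\le\theta\nu$. The function $w-p\cdot\xi$ grows linearly, so $\bar\xi=\sum\lambda_i\xi^i$ is a convex combination of its minimizers $\xi^i$. These belong to $I_0$. By hypothesis, $\bar\xi$ is therefore an interior point of $I$.

It follows that
$$h\mapsto\theta w(\bar\xi+h)-\sum\lambda_iw(\xi^i+h)$$
has a local maximum at $0$. Applying $L$ gives
$$\sum\lambda_if(\xi^i-\bar\xi)=\sum\lambda_if(\xi^i)-f(\bar\xi)\le(1-\theta)a .$$
Since $w$ is Lipschitz on $I$, we get $\max(\theta g-\check w)\le C\sqrt{1-\theta}$. Letting $\theta\to1$ gives $g=\check w$.

*Step 2: the target map.* If $\eta$ is a target of $\xi$, then $g(\xi+h)-g(\xi)\le w(\eta+h)-w(\eta)$. So $g$ is also semiconcave, hence $C^{1,1}$, and $\nabla g(\xi)=\nabla w(\eta)$.

Every $\eta\in I$ is a global minimizer of $w-\nabla w(\eta)\cdot\xi$. Consequently
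$$\nabla^2w\ge0\ \text{ and }\ \|\nabla w\|_\infty\le\nu\ \text{ on }I,\qquad I_0=I\cap\{\|\nabla w\|_\infty<\nu\}. \tag{5.2}$$

Suppose two points of $Y$ have the same gradient. Then $w=g$ coincides with a supporting affine function of $g$ on the segment between them. By analyticity, $w$ equals this function along the line up to $\partial D$. There $w=g+K$, a contradiction.

Thus $\nabla w$ is injective on $Y$. Its image is compact and contains the open cube, so $\nabla w:Y\to[-\nu,\nu]^d$ is a homeomorphism. Every $\xi$ has a unique target $\Pi(\xi)$ in $Y$, and $\Pi$ is continuous.

*Step 3: an edge of $Y$.* Consider the point of $Y$ with gradient $\nu\mathbf 1$. Average $w$ minus its tangent plane over the small ellipsoid $|A^{-1/2}h|=\rho$ around it. By Pizzetti's formula this nonnegative average equals
$$c_1\rho^2Lw+c_2\rho^4L^2w,\qquad c_1,c_2>0 .$$
Since $L^2w=-Lf<0$, we have $Lw>0$ at the point. After relabelling, $w_{11}>0$ there.

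Choose a nearby $\bar\eta\in Y$ with $w_1=w_2=\nu$ and $|w_j|<\nu$ for $j\ge3$. Write $\xi''=(\xi_3,\dots,\xi_d)$. For $\xi''$ in a small neighbourhood $O$ of $\bar\eta''$, define the *edge* by
$$\eta(\xi'')=\Pi(\bar\eta_1+1,\bar\eta_2+1,\xi'').$$
For $d=2$ it is a single point.

At a target, $w_i=\nu$ if asset $i$ is sold and $w_i=-\nu$ if it is bought. By continuity, the edge is thus a graph over $O$ on which
$$w_1=w_2=\nu,\qquad |w_j|<\nu\ \ (j\ge3),\qquad w_{11}>0 .$$
At an edge point $\eta$ and for $h\in\mathbb R^2\times\{0\}$, put
$$E(h)=w(\eta+h)-w(\eta)-\nu(h_1+h_2)\ge0 .$$
Fix $\tau>0$. We have $\Pi(\eta+\tau e_2)=\eta$, so nearby points trade only by selling assets $1$ and $2$. Near $\eta+\tau e_2$, with $\eta$ and $E$ now taken at $\xi''$, this gives
$$g(\xi)=w(\eta)+\nu(\xi_1+\xi_2-\eta_1-\eta_2)+\min\{E(h):h_1\le\xi_1-\eta_1,\ h\text{ small}\}. \tag{5.3}$$
The minimizer supplied by $\Pi$ tends to $0$ as $\xi_1-\eta_1\to0$.

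We claim that, after shrinking $O$, the edge is analytic and
$$\text{the minimum in (5.3) equals }\ \big(\varkappa(\xi'')+o(1)\big)\big(\xi_1-\eta_1(\xi'')\big)_-^2 , \tag{5.4}$$
locally uniformly in $\xi''$, with $\varkappa$ continuous and positive.

If the matrix $(w_{ij})_{i,j\le2}$ is nonsingular at some edge point, this follows from the implicit function theorem, with $2\varkappa=w_{11}-w_{12}^2/w_{22}$. In Steps 4 and 5 we assume that it is singular along the whole edge.

*Step 4: $w_{22}$ vanishes on the edge.* Suppose $w_{22}(\eta)>0$ at an edge point. Let $e\in\mathbb R^2\times\{0\}$ be a null vector of the matrix. By (5.2), $\nabla^2w(\eta)e=0$, so $\nabla w_2(\eta)=\lambda\nabla w_1(\eta)$ with $\lambda\ne0$. Both $w_1$ and $w_2$ are maximal over $Y$ at $\eta$, and $Y$ is convex with nonempty interior. Hence $\lambda>0$ and $w_{12}(\eta)>0$.

Near $\eta$, the set $\Omega=\{w_1<\nu,\ w_2<\nu\}$ is the region below two tangent analytic graphs in the direction $e_1$. It is connected and has an interior ball at $\eta$. By Step 2 it meets $I_0$. By (5.2), its intersection with $I$ is relatively open and closed. Thus $\Omega\subset I_0$.

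Now $w_{ee}\ge0$ in $\Omega$, $w_{ee}(\eta)=0$ and $Lw_{ee}<0$. Hopf's lemma gives $\nabla w_{ee}(\eta)=-b'\nabla w_1(\eta)$ for some $b'>0$. For $i=1,2$ we obtain
$$\partial_ew_i(\eta)=0,\qquad \partial_e^2w_i(\eta)=-b'w_{1i}(\eta)<0 .$$
So $\eta\pm te\in\Omega$ for small $t\neq0$, and $\eta$ is an interior point of $Y$. But $w_1(\eta+te_1)>\nu$ for small $t>0$, contradicting (5.2).

*Step 5: proof of (5.4) when $w_{22}=0$.* On the edge we now also have $w_{12}=w_{222}=0$, because $E\ge0$. Near the edge, $\{w_1=\nu\}$ is an analytic graph $\xi_1=\varphi(\xi_2,\xi'')$, and $Y\subset\{\xi_1\le\varphi\}$.

For small $\tau>0$, the point $\Pi(\eta+e_1-\tau e_2)$ lies on this graph. It has the same $\xi''$ as $\eta$, and its second coordinate is at most $\eta_2-\tau$. By continuity, $Y$ contains the arc of the graph with this $\xi''$ and with $\xi_2$ slightly below $\eta_2$. Since $Y$ is convex, $\varphi$ is concave along the arc.

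The analytic function $\omega=w_2(\varphi,\xi_2,\xi'')-\nu$ vanishes on the edge. It does not vanish identically in $\xi_2$. Otherwise the whole arc would minimize $w-\nabla w(\eta)\cdot\xi$, contrary to Step 2.

Shrink $O$ to the open set where the order of vanishing $\ell$ is smallest. The implicit function theorem applied to $\partial_2^{\ell-1}\omega$ shows that the edge is analytic there.

The section of $Y$ at fixed $\xi''\in O$ has nonempty interior in $\mathbb R^2$. Its tangent cone $\Gamma$ at $\eta$ lies in $\{h_1\le0\}$. It contains $-e_2$ and a vector $h^0$ with $h^0_1<0$. Since $w_{22}\ge0$ on $Y$, we get $w_{122}(\eta)\le0$. Taylor's formula reads
$$E(h)=\tfrac12w_{11}h_1^2+\tfrac12w_{122}h_1h_2^2+\tfrac1{24}w_{2222}h_2^4+O\big(|h|(h_1^2+h_2^4)\big).$$

Suppose $w_{2222}>0$ at some edge point. Near that point, $E(h)\ge(\frac12w_{11}-O(|h|))h_1^2$ for small $h$ with $h_1\le0$. Taking $h_2=0$ gives the matching upper bound. So (5.4) holds with $2\varkappa=w_{11}$.

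It remains to exclude $w_{2222}=0$ along the whole edge. In that case $E\ge0$ forces $w_{122}=0$. Then
$$\varphi=\eta_1-\frac{w_{1222}}{6w_{11}}h_2^3+O(h_2^4),\qquad w_{22}(\eta+h)=w_{1222}h_1h_2+\tfrac12w_{1122}h_1^2+O(|h|^3).$$
Concavity of $\varphi$ for $h_2<0$ gives $w_{1222}\le0$. The quadratic form in the second expansion is nonnegative on $\Gamma$. Evaluating it at $h^0-\tau e_2$ for large $\tau$ gives $w_{1222}\ge0$. Hence $w_{1222}=0$ and $w_{1122}\ge0$.

Moreover $\nabla w_{22}=0$ along the edge, so $\nabla^2w_{22}$ annihilates the tangent space of the edge. It is nonnegative on the complementary plane $\mathbb R^2\times\{0\}$, and hence on $\mathbb R^d$. This contradicts $Lw_{22}=-Q_{22}<0$, and (5.4) is proved.

*Step 6: conclusion.* The upper boundary of $D$ in the direction $e_2$ is the graph of a concave function $\varrho(\xi_1,\xi'')$. The map $\xi''\mapsto\varrho(\eta_1(\xi''),\xi'')$ is locally Lipschitz on $O$. Choose a point where it is differentiable, and let $\xi^0\in\partial D$ be the corresponding point above the edge.

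By (5.3) and (5.4), property (a) of Lemma 5.2 holds, with $n$ a positive multiple of $(1,0,-\nabla\eta_1)$. Differentiability provides the $(d-2)$-dimensional subspace required in (b). The vector $-e_2\in n^\perp$ is interior to the tangent cone. This contradicts Lemma 5.2. □

### 5.4 Proof of Theorem 2.5

Take $R$ larger than the radius in (5.1) for all $z\in J$, and so large that $B_R$ contains the $1/C$-neighbourhood of $I$.

*Step 1: the no-trade region.* Suppose that, along a sequence $\epsilon\to0$, the sets $N^\epsilon(z')\cap B_R$ are convex for all $z'\in[z_\epsilon-\epsilon,z_\epsilon+\epsilon]\subset J$. Pass to a subsequence with $z_\epsilon\to z$ along which Lemmas 4.3 and 4.4 produce a corrector $w$. Put $D=\operatorname{conv}(N\cap B_R)$.

By (4.4), $\epsilon^{-4}(v^\epsilon-\mathbf Mv^\epsilon)\to K+g-w$ locally uniformly in $(\zeta,\xi)$. Each compact subset of $D$ lies in the convex hull of finitely many points of $N\cap B_R$. It is therefore eventually contained in $N^\epsilon(z')$ for all the levels $z'$ above.

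Passing to the limit in (V2) gives $Lw=a-f$ in $D$. By (5.1), $\overline D\subset B_R$, and $w=g+K$ on $B_R\setminus D$. Thus $D$ is a convex no-trade set.

Under the hypothesis of (ii), this contradicts Proposition 5.3 and Lemma 5.4, by the scaling in Section 2.3. This proves (ii).

*Step 2: the inner region.* For (i), suppose in addition that the sets $I^\epsilon(z_\epsilon)\cap B_R$ are convex. By (4.4) without the term $K$, their limit points belong to $I$. We show that every $\eta\in I_0$ is a limit of points of $I^\epsilon(z_\epsilon)$. This gives $\operatorname{conv}I_0\subset I$, contradicting Proposition 5.5.

Fix a small ball $B$ around $\eta$ with $\overline B\subset N$. For $\theta<1$ close to $1$, let $\chi$ be a mollification of $\theta c(\cdot-\eta)$ so fine that all minimizers of $w+\chi$ lie in $B$. For a large fixed $R'$, set
$$\Theta^\epsilon(\zeta)=\min_{|\xi|\le R'}\{W^\epsilon(\zeta,\xi)+\chi(\xi)\},\qquad|\zeta|\le1 .$$
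For small $\epsilon$ all minimizers lie in $B$, and hence in the exact no-trade region. By (V2) and (B), the functions $\Theta^\epsilon$ are uniformly Lipschitz near $\zeta=0$.

Let $\xi_\epsilon\in B$ be a minimizer at $\zeta=0$. Consider a trade $\epsilon m\ne0$ from this position without the fixed fee. By Lemma 4.2(iii) we may assume $m$ is bounded, and we choose $R'$ accordingly. The trade leads to $(\zeta',\xi')=(0,\xi_\epsilon+m)+O(\epsilon^3|m|)$, where
$$W^\epsilon(\zeta',\xi')\ge\Theta^\epsilon(\zeta')-\chi(\xi')\ge W^\epsilon(0,\xi_\epsilon)-(\theta+o(1))\,c(m).$$
The loss of wealth lowers $v-\epsilon^2l_\epsilon$ by $(1+o(1))\epsilon^4c(m)$. Since $\theta<1$, the trade strictly lowers $v^\epsilon$. Hence $\xi_\epsilon\in I^\epsilon(z_\epsilon)$. As $B$ was arbitrarily small, the proof is complete. □
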